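# On the Number of Bits Needed to Maintain Linear Convergence of Distributed Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—A distributed algorithm that converges linearly with factor $\sigma$, in any norm, can be quantized without losing linear convergence. The known black-box schemes spend order $\log\kappa$ bits per dimension and iteration, where $\kappa=1/(1-\sigma)$. We ask how many bits are necessary, and determine the dimension-free answer up to constant factors over all interactive randomized protocols. Let $G$ be the product of the Lipschitz constants of the update and of the messages, and suppose that $\kappa$ and $G\kappa$ exceed a constant. In an arbitrary norm, halving the error costs $\Theta(\kappa\log(G\kappa))$ bits per message coordinate. Hence the logarithm cannot be removed. In weighted $\ell_p$ norms with $1<p<\infty$, the cost is $\Theta(\min\{\kappa,(G\kappa)^{1/(1-\beta)}\}\log(2+G\kappa^{\beta}))$, where $\beta=|1/2-1/p|$. For $G\ge1$, the existing shrinking-grid quantizer is therefore order-optimal for every $p\neq2$. For small $G$, a different protocol saves a polynomial factor.

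## I. Introduction

Many distributed methods in learning, control and game theory are fixed-point iterations in which each node reports a real vector at every step. On a digital link these vectors must be quantized. Tsitsiklis and Luo [1] initiated the study of the resulting bit complexity for convex optimization.

Magnússon, Shokri-Ghadikolaei and Li [2] showed that the quantizer need not be tailored to the algorithm. Their scheme applies to every iteration that is $\sigma$-pseudo-contractive in some norm, provided that the update is $L_A$-Lipschitz in the messages and the messages are $L_C$-Lipschitz in the state. With $b$ bits per dimension, it converges with factor

$$\sigma+\frac{\max\{1,2L_AL_C/\sigma\}}{2^b-1}.\tag{1}$$

This guarantee involves neither the norm nor the dimension of the state. However, it gives convergence only when $b$ is at least of order $\log(1/(1-\sigma))$. Michelusi, Scutari and Lee [3] extended the black-box approach to a much wider range of algorithms, and the same logarithm appears in their bounds.

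For structured problems one can do better. Compressing differences removes the logarithm for gradient methods [4], [5], and unbiased compression has been analyzed for averages of Euclidean fixed-point maps [6]. Similarity between nodes reduces communication for monotone problems [7], [8]. Lower bounds are known for convex optimization [1], [9], for quantized gradient methods [5], for monotone problems [7], [8], and for Brouwer fixed points [10]. To our knowledge, no matching lower bound was known for the class introduced in [2].

We therefore ask what that class really costs, and whether the cost depends on the norm. Our contributions are the following.

- *Optimal cost in an arbitrary norm:* We prove that shrinking-grid quantization is order-optimal among all protocols, including those that do not simulate the given algorithm.
- *A small-gain threshold:* The cost of halving the error jumps from $O(1)$ to $\Omega(1/(1-\sigma))$ bits per coordinate within a constant-factor window around $L_AL_C=1-\sigma$.
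- *Optimal cost in $\ell_p$ norms:* We give matching bounds for every $1<p<\infty$. The jump is replaced by a power law whose exponent is determined by $|1/2-1/p|$.

**Notation.** We write $(x)_+=\max\{x,0\}$, and $[x]_0^1$ for $x$ clipped to $[0,1]$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute for general norms. For $\ell_p$ norms they depend only on $p$.

## II. Algorithm Model: Linear Convergence and Bit Complexity

We first recall the class of algorithms and then specify how communication is counted.

### A. Linearly Convergent Algorithms

A master holds a state $x\in\mathbb R^m$. Each of $N$ workers computes a message $C_i(x)\in\mathbb R^d$, and we write $C=(C_1,\dots,C_N)$. The unquantized algorithm is $x^{k+1}=A(C(x^k),x^k)$.

**Definition 1** ([2]). The pair $(A,C)$ is *$\sigma$-linear* in the norm $\|\cdot\|$ if there is a point $x^\star$ such that, for all $x,x',c,c'$,

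$$\begin{aligned}
\|A(C(x),x)-x^\star\|&\le\sigma\|x-x^\star\|,\\
\|A(c,x)-A(c',x)\|&\le L_A\|c-c'\|_\infty,\\
\|C(x)-C(x')\|_\infty&\le L_C\|x-x'\|.
\end{aligned}$$

We put $\kappa=1/(1-\sigma)$ and call $G=L_AL_C$ the *loop gain*. Rescaling the messages changes $L_A$ and $L_C$ but preserves $G$.

By an *$\ell_p$ norm* we mean $\|x\|=\|Mx\|_p$, where $M$ is any matrix of full column rank. Both examples in [2] are of this form with $p=2$.

### B. Communication Protocols

All nodes know the norm, $A$, $\sigma$, $L_A$, $L_C$, a starting point $x^0$, the initial message $C(x^0)$, and a bound $D\ge\|x^0-x^\star\|$. Only worker $i$ knows $C_i$. As in [2], the master broadcasts for free.

At each step of a protocol, the master selects a worker, which replies with one bit. Local computation and shared randomness are unrestricted. Finally, the master outputs a point that must lie within $\epsilon$ of $x^\star$ with probability at least $2/3$.

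Fix $N,d,\kappa,G,D,\epsilon$. Let $B_{\rm all}$ be the least number of bits that suffices in the worst case over all state dimensions $m$, all norms and all $\sigma$-linear pairs. Define $B_p$ in the same way for $\ell_p$ norms.

**Assumption 1.** We have $Nd\ge4$, $\epsilon\le D/40$ and $\min\{\kappa,G\kappa\}\ge\kappa_0$. Here $\kappa_0$ is a sufficiently large constant, which may depend on $p$ in statements about $\ell_p$ norms.

## III. The Cost of Linear Convergence in an Arbitrary Norm

We first record what shrinking grids achieve, and then show that no protocol does better.

### A. Differential Quantization

The nodes keep a common estimate $q$ of the message, initially $C(x^0)$. To *send $C(y)$ with step $\Delta$*, the workers transmit the integer vector nearest to $(C(y)-q)/\Delta$. They use a prefix code with $O(\log(2+|j|))$ bits for the integer $j$. Adding $\Delta$ times this vector to $q$ gives $\|q-C(y)\|_\infty\le\Delta/2$.

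If the preceding transmission sent $C(y')$ with step at most $2\Delta$, the cost is

$$O\big(Nd\log(2+L_C\|y-y'\|/\Delta)\big)\ \text{bits}.\tag{2}$$

Part a) below is the scheme of [2] with the grid retuned for small $G$.

**Proposition 1.** *Let $\kappa\ge2$ and $\epsilon\le D/2$.*

*a) We have $B_{\rm all}=O(Nd\,\kappa\log(2+G\kappa)\log(D/\epsilon))$.*

*b) If $G\kappa\le1/5$, then $B_{\rm all}=O(Nd\log(D/\epsilon))$.*

*Proof.* See Appendix A. ∎

### B. Main Result: The Logarithm Is Necessary

**Theorem 1.** *Under Assumption 1,*

$$B_{\rm all}=\Theta\Big(Nd\,\kappa\,\log(G\kappa)\,\log\frac D\epsilon\Big).$$

*The lower bound holds even if every worker knows all of $C$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, see Appendix C. ∎

Thus a protocol that keeps the iteration count $O(\kappa\log(D/\epsilon))$ must send $\Omega(\log(G\kappa))$ bits per dimension and iteration. Comparison with Proposition 1-b) also shows that raising $G\kappa$ from $1/5$ to $\kappa_0$ multiplies the cost by $\Omega(\kappa)$.

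All our lower bounds come from the following construction. It gives a single update map that is compatible with very many fixed points.

**Proposition 2.** *Consider either all norms, with $\beta=1$, or $\ell_p$ norms, with $1<p<\infty$ and $\beta=|1/2-1/p|$. Let $H,Q\ge2$ and $n,J\ge1$ be integers. There are a norm in the family, an update $A$, a set $\mathcal Z$ of $Q^{nHJ}$ points, and message maps $C_z$ with values in $\mathbb R^{n+3}$, for $z\in\mathcal Z$, such that:*

*a) each pair $(A,C_z)$ is $\sigma$-linear with fixed point $z$, where $1-\sigma=\Omega(1/H)$ and $G=O(QH^{-\beta})$;*

*b) the points of $\mathcal Z$ have norm at most $5$ and mutual distances at least $256^{1-J}/2$;*

*c) $C_z(0)$ takes at most $Q^n$ values as $z$ varies.*

*Proof.* See Appendix B. ∎

The fixed point encodes paths in a tree of depth $H$. The messages either reveal the next edge or report a wrong turn, much as in the tree walks of interactive coding [11].

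The difficulty is that successive messages must be unrelated even though the loop gain is small. We resolve this by storing each path twice. The messages write to a copy whose coordinates have small norm, and the workers read a copy whose coordinates have large norm. The master reconciles the two copies without using the messages. By strict convexity, this can be done so as to approach every candidate fixed point at once.

## IV. The Cost of Linear Convergence in $\ell_p$ Norms

We now exploit the geometry of the norm. Let $s=\min\{p,2\}$ and $t=\max\{p,2\}$, so that $\beta=1/s-1/t$.

### A. A Protocol Adapted to the Norm

Since $A$ may be nonlinear in $c$, unbiased rounding of the messages need not give an unbiased update. We use instead the randomized truncation of Rhee and Glynn [12]. A similar multilevel device was applied to gradient compression in [13].

Suppose that $C(y)$ has been sent with step $\Delta$, and let $q_0=q$. The master draws an integer $\Gamma\ge0$ with $\Pr(\Gamma\ge j)=2^{-j}$. For $j=1,\dots,\Gamma$, the workers split the current uncertainty interval of each coordinate into four and name the correct part. Let $q_j$ be the vector of midpoints after $j$ splits. The master forms

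$$\hat A=A(q_0,y)+\sum_{j=1}^{\Gamma}2^j\big(A(q_j,y)-A(q_{j-1},y)\big).\tag{3}$$

**Lemma 1.** *The refinements cost $2Nd$ bits in expectation. Moreover, $\mathbb E\hat A=A(C(y),y)$, and always $\|\hat A-A(C(y),y)\|\le2L_A\Delta$.*

*Proof.* We have $\mathbb E\Gamma=1$ and $\|q_j-q_{j-1}\|_\infty\le\frac32 4^{-j}\Delta$. Hence the sum in (3) has norm at most $\frac32L_A\Delta$. The first term is within $\frac12L_A\Delta$ of $A(C(y),y)$. The expectation of (3) telescopes, and $q_j\to C(y)$. ∎

Let $\eta,\nu>0$ be small constants, fixed in Appendix D. We distinguish two regimes.

- **Strong coupling** ($G\kappa^\beta\ge\eta$): set $H=\kappa$ and $\lambda=1/2$.
- **Weak coupling** ($G\kappa^\beta<\eta$): set $H=(G\kappa/\eta)^{1/(1-\beta)}$ and $\lambda=\kappa/H$.

In both regimes, define

$$r_k=(1-\nu/H)^{k/t}D,\qquad \Delta_k=\frac{\eta H^{-1/s}r_k}{\lambda L_A}.$$

Iteration $k$ has three steps.

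1. The workers send $C(x^k)$ with step $\Delta_k$.
2. Under strong coupling, set $y^k=x^k$. Under weak coupling, the master finds a solution $y^k$ of
$$y=x^k+\lambda\big(A(q,y)-y\big),\tag{4}$$
and the workers then send $C(y^k)$ with step $\Delta_k$.
3. The master forms (3) at $y^k$ and sets $x^{k+1}=x^k+\lambda(\hat A-y^k)$.

Under weak coupling, $A$ is first replaced by a continuous approximation so that (4) is solvable. Without quantization, the first regime is Krasnosel'skii–Mann averaging. The second is a form of Tseng's splitting [14], which is used in [8] for Euclidean monotone problems.

### B. Main Result: The Exponent $|1/2-1/p|$

**Theorem 2.** *Let $1<p<\infty$ and $\beta=|1/2-1/p|$. Under Assumption 1,*

$$B_p=\Theta\Big(Nd\,\min\big\{\kappa,(G\kappa)^{1/(1-\beta)}\big\}\,\log\big(2+G\kappa^\beta\big)\,\log\frac D\epsilon\Big).$$

*The protocol of Section IV-A attains the upper bound.*

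*Proof.* See Appendix C for the lower bound and Appendix D for the upper bound. ∎

Informally, uniform convexity limits a typical step to a fraction $\kappa^{-1/t}$ of the error. Uniform smoothness allows unbiased noise of relative size $\kappa^{-1/s}$. The ratio $\kappa^\beta$ of these scales, multiplied by $G$, is the number of quantization levels needed.

### C. Comparison to [2] and [3]

The table lists the bits per message coordinate needed to halve the error. The middle column follows from (1).

| Norms and loop gain | Bound from [2] | Optimal cost |
|---|---|---|
| All norms, $G\ge1$ | $O(\kappa\log(G\kappa))$ | $\Theta(\kappa\log(G\kappa))$ |
| All norms, $G=\kappa_0/\kappa$ | $O(\kappa\log\kappa)$ | $\Theta(\kappa)$ |
| $\ell_p$, $p\ne2$, $G\ge1$ | $O(\kappa\log(G\kappa))$ | $\Theta(\kappa\log(G\kappa))$ |
| $\ell_p$, $\kappa_0/\kappa\le G\le\kappa^{-\beta}$ | $O(\kappa\log\kappa)$ | $\Theta((G\kappa)^{1/(1-\beta)})$ |

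For bounded Lipschitz constants, the bound of [3] is also $O(\kappa\log\kappa)$. The third row shows that this dependence is forced for every fixed $p\ne2$, however close to $2$.

As an example of weak coupling, take $G=\kappa^{-1/2}$. The optimal cost has order $\kappa^{1/2}$ for $p=2$, order $\kappa^{2/3}$ for $p=4$, and order $\kappa\log\kappa$ for general norms. The Euclidean value $G\kappa$ parallels the round complexity under similarity in [7].

**Remark 1.** Like (1), our results are uniform in the state dimension. The hard instances have dimension exponential in $nH$. They also use the freedom in Definition 1 for $A$ to be discontinuous in $x$. They therefore give no lower bound for a particular method such as gradient descent. The upper bound counts communication only, and we make no claim about the time needed to solve (4).

## V. Conclusions

We determined the dimension-free bit complexity of $\sigma$-linear algorithms, both in arbitrary norms and in $\ell_p$ norms. The logarithmic overhead of shrinking-grid quantization is unavoidable for this class. How much weak coupling helps is governed by the gap between the smoothness and convexity exponents of the norm. It remains open whether the same lower bounds hold in polynomial dimension, or for maps that contract the distance between every pair of points.

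## Appendix A: Proof of Proposition 1

**Part a).** Let $r_k=(1-1/(2\kappa))^kD$. Send $C(x^k)$ with step $r_k/(\kappa L_A)$ and set $x^{k+1}=A(q,x^k)$. By induction,

$$\|x^{k+1}-x^\star\|\le\sigma r_k+r_k/(2\kappa)=r_{k+1}.$$

Consecutive iterates differ by at most $2r_k$. By (2), each of the $O(\kappa\log(D/\epsilon))$ iterations costs $O(Nd\log(2+G\kappa))$ bits.

**Part b).** Suppose that $\|x^k-x^\star\|\le r_k:=2^{-k}D$. Send $C(x^k)$ with step $L_Cr_k$, so that $\|q-C(x^\star)\|_\infty\le\frac32L_Cr_k$. Then, for every $x$,

$$\|A(q,x)-x^\star\|\le(\sigma+G)\|x-x^\star\|+\tfrac32Gr_k.$$

The master iterates $A(q,\cdot)$ locally. The resulting error bound tends to $\frac32r_kG\kappa/(1-G\kappa)\le\frac38r_k$. After a known number of steps it is below $r_{k+1}$, which defines $x^{k+1}$. By (2), each transmission costs $O(Nd)$ bits. ∎

## Appendix B: Proof of Proposition 2

For general norms, put $(p,s,t)=(1,1,\infty)$. For $\ell_p$ norms, put $s=\min\{p,2\}$ and $t=\max\{p,2\}$. In both cases $\beta=1/s-1/t$.

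We repeatedly use the following fact. A sum of $K$-Lipschitz maps, at most one of which is nonzero at any point, is $2K$-Lipschitz.

### 1) Blocks

A *letter* is an element of $\{1/Q,2/Q,\dots,1\}^n$. A *node* is a word of length between $1$ and $H$, and a *leaf* is a word of length $H$. Write $v\preceq a$ if $v$ is a prefix of $a$.

A *block* is a vector $y=(h,u,w)$, where $h$ is indexed by leaves and $u,w$ are indexed by nodes. For general norms, its norm is

$$|y|=\|h\|_1+\frac1H\sum_v\sqrt{u_v^2+w_v^2}+\max\{\|h\|_\infty,\|w\|_\infty/4\}.\tag{5}$$

For $\ell_p$ norms, it is given by

$$|y|^p=\Big(\|h\|_s^s+\frac{\|u\|_s^s}H\Big)^{p/s}+\Big(\|h\|_t^t+\frac{\|w\|_t^t}H\Big)^{p/t}.\tag{6}$$

For a leaf $a$, let $y_a$ be the block with $h=\mathbf 1_a$ and $u_v=w_v=\mathbf 1\{v\preceq a\}$. Both norms are monotone in the absolute values of the coordinates. They also have the following properties.

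- We have $|y_a|\le4$, $\|h\|_\infty\le|y|$ and $\|w\|_\infty\le4H^{1/t}|y|$.
- A coordinate vector of $u$ has norm $H^{-1/s}$, and a coordinate vector of $h$ has norm at most $2$.
- Setting $h_a$ to zero lowers $|y|^p$ by at least $|h_a|^p$. For (6), this uses $p\in\{s,t\}$.

A block in the unit cube has *label* $a$ if $h_a\ge3/4$ and $h_{a'}\le1/2$ for all $a'\ne a$. It is *open* if it has no label and $|y|\le15$. For an open block and every leaf $a$,

$$1/4\le\|h-\mathbf 1_a\|_\infty\le|y-y_a|\le19.\tag{7}$$

**Lemma 2.** *There is a constant $\tau\in(0,1/20]$ such that the following holds for every open block $y$ and every node $v$.*

*a) Any change of $(u_v,w_v)$ within $[0,1]^2$ changes each $|y-y_a|$ by $O(1/H)$.*

*b) If $|u_v-\mathbf 1\{v\preceq a\}|>\tau$, then setting $u_v=\mathbf 1\{v\preceq a\}$ lowers $|y-y_a|$ by $\Omega(1/H)$.*

*c) Call $v$ a conflict if $|u_v-i|\le\tau$ and $|w_v-i|\ge1/10$ for some $i\in\{0,1\}$. At a conflict, a single change of $(u_v,w_v)$ lowers $|y-y_a|$ by $\Omega(1/H)$ for all leaves $a$ simultaneously.*

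*Proof.* Consider (5) and take $\tau=1/20$. By (7), the maximum term of $|y-y_a|$ equals $\|h-\mathbf 1_a\|_\infty$ before and after the change. Thus only the summand of $v$ changes, which gives a). In b), that summand falls by at least $\tau^2/3$. For c), replace both $u_v$ and $w_v$ by their mean. The squared distances to $(0,0)$ and to $(1,1)$ both fall by $(u_v-w_v)^2/2\ge1/800$.

Now consider (6). Write $|y-y_a|=(P^{p/s}+R^{p/t})^{1/p}$, where $P$ and $R$ are the two brackets. By (7), both stay in $[4^{-t},19^t+1]$. On this square, the partial derivatives in $P$ and $R$ lie between two positive constants.

By the mean value theorem, $|y-y_a|$ therefore changes by $(\mu_u\delta_u+\mu_w\delta_w)/H$, with $\mu_u,\mu_w=\Theta(1)$. Here $\delta_u$ and $\delta_w$ are the changes in $|u_v-\mathbf 1\{v\preceq a\}|^s$ and $|w_v-\mathbf 1\{v\preceq a\}|^t$. This gives a) and b).

For c), move $u_v$ toward $1-i$ by $\tau$, and move $w_v$ toward $i$ by $\tau'=\tau^{(1+s)/2}$.

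- If $\mathbf 1\{v\preceq a\}=i$, then $\delta_u\le(2\tau)^s$ and $\delta_w\le-20^{1-t}\tau'$.
- Otherwise, $\delta_u\le-\tau/2$ and $\delta_w\le t\tau'$.

Since $s>1$, both $\tau^s/\tau'$ and $\tau'/\tau$ tend to zero with $\tau$. A sufficiently small constant $\tau$ thus gives a decrease of $\Omega(1/H)$ in both cases. ∎

### 2) Messages and updates for one block

Fix an order on the letters and order the leaves lexicographically. The leaves extending a node form an interval. Hence a node that is not a prefix of $a$ lies entirely to the left or entirely to the right of $a$.

Let $o_a^-(y)$ be the largest $w_v$ over nodes to the left of $a$. Define $o_a^+(y)$ likewise on the right. An empty maximum is zero.

Let $v_k$ be the prefix of $a$ of length $k$, and let $a(k)$ be its last letter. Define $S_a(y)=\sum_{k=1}^H\varphi_k\,a(k)$, where

$$\varphi_k=\big[10\min\{w_{v_1}-0.8,\dots,w_{v_{k-1}}-0.8,\ 0.8-w_{v_k}\}\big]_0^1 .$$

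At most one $\varphi_k$ is nonzero. Therefore $F_a=(o_a^-,o_a^+,S_a)$ maps the unit cube into $[0,1]^{n+2}$. It is $O(H^{1/t})$-Lipschitz from $|\cdot|$ to $\|\cdot\|_\infty$.

**Lemma 3.** *For every open block $y$ there is a map $U(\cdot,y)$ on $\mathbb R^{n+2}$ with Lipschitz constant $O(QH^{-1/s})$ such that, for all leaves $a$ and all $f$,*

$$|U(f,y)-y_a|\le|y-y_a|+O(1/H),\tag{8}$$

$$|U(F_a(y),y)-y_a|\le|y-y_a|-\Omega(1/H).\tag{9}$$

*Proof.* All ties below are broken in a fixed way. If $y$ has a conflict, apply Lemma 2-c) there and ignore $f$. Otherwise, write $f=(o^-,o^+,S)$ and define three candidate blocks.

Among the nodes with $w_v\ge0.6$, choose one whose interval ends first, and set its $u$-coordinate to $0$. Call the result $y^-$. Define $y^+$ similarly, using a node whose interval starts last. If there are no such nodes, put $y^\pm=y$.

To define $y^0(S)$, take a longest word $v$, possibly empty, all of whose nonempty prefixes have $w$-coordinate at least $0.9$.

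1. If $v$ is a leaf, put $y^0=y+(y_v-y)/H$.
2. Otherwise, if a child of $v$ has $w$-coordinate above $0.7$, choose one such child and set its $u$-coordinate to $1$.
3. Otherwise, for each letter $\alpha$, raise $u_{v\alpha}$ by $(1-2Q\|S-\alpha\|_\infty)_+(1-u_{v\alpha})$. At most one coordinate changes.

With $\psi^\pm=[10(o^\pm-0.6)]_0^1$, define the convex combination

$$U(f,y)=\psi^-y^-+(1-\psi^-)\psi^+y^++(1-\psi^-)(1-\psi^+)\,y^0(S).$$

Each candidate lies within $19H^{-1/s}$ of $y$, and $y^0$ is $O(QH^{-1/s})$-Lipschitz in $S$. This gives the Lipschitz bound. Each candidate satisfies (8), by Lemma 2-a) or by (7), so $U$ does too.

For (9), let $f=F_a(y)$. It suffices to check each candidate that has positive weight.

If $\psi^->0$, some node with $w_v>0.6$ lies to the left of $a$. Hence so does the node chosen for $y^-$. That node is not a conflict, so its $u$-coordinate exceeds $\tau$, and Lemma 2-b) applies. The argument for $y^+$ is symmetric.

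If $y^0$ has positive weight, then $o^\pm<0.7$. Every node with $w$-coordinate at least $0.7$ is then a prefix of $a$. In particular, $v\preceq a$. In case 1 we have $v=a$, and the distance falls by at least $1/(4H)$.

In cases 2 and 3, every child of $v$ has $w$-coordinate below $0.9$, by maximality of $v$. As there is no conflict, every child has $u$-coordinate below $1-\tau$. In case 2 the chosen child is a prefix of $a$. In case 3 we have $\varphi_{k+1}=1$, where $k$ is the length of $v$, so $S=a(k+1)$. In both cases the $u$-coordinate of a prefix of $a$ is set to $1$, and Lemma 2-b) applies. ∎

### 3) Combining the scales

Let $\omega=1/256$. A state $x=(x_0,\dots,x_{J-1})$ consists of $J$ blocks, with

$$\|x\|^p=\sum_l\omega^{lp}|x_l|^p.$$

Let $\mathcal Z$ consist of all points $z=(y_{a_0},\dots,y_{a_{J-1}})$. Distinct points are at distance at least $\omega^{J-1}$. The part of $z$ from block $l$ onward has norm at most $5\omega^l$.

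It suffices to define $A$ and $C_z$ for states in the unit cube. Other states are first clipped to the cube, which is nonexpansive and fixes $\mathcal Z$.

Let $\chi:\mathbb R\to[0,1]$ be an $8$-Lipschitz function that equals $1$ on $[1/4,20]$ and vanishes outside $(1/8,32)$. For every $r$, at most one of the numbers $\chi(r/\omega^l)$ is nonzero. Define $C_z(x)=(c_0,c')$ by

$$c_0=\max_l\max_{a\ne a_l}\omega^l(h_{l,a}-1/2)_+,\qquad
c'=H^{-1/t}\sum_l\omega^l\chi\Big(\frac{\|x-z\|}{\omega^l}\Big)F_{a_l}(x_l).$$

The coordinate $c_0$ and each term of $c'$ are $O(1)$-Lipschitz. Hence $L_C=O(1)$. Since $1\le\|z\|\le5$, the value $C_z(0)$ depends only on the first letter of $a_0$. This proves part c).

We next define $A(c,x)$ for an arbitrary $c=(c_0,c')$. Let $l$ be the index of the first block of $x$ without a label, with $l=J$ if there is none. Let $\hat a_j$ be the label of block $j<l$, and put

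$$\hat x=(y_{\hat a_0},\dots,y_{\hat a_{l-1}},0,\dots,0).$$

Call $x$ *active* if $l<J$ and $\|x-\hat x\|\le15\omega^l$. In that case $x_l$ is open, and we let $x'$ be $x$ with block $l$ replaced by $U(H^{1/t}\omega^{-l}c',x_l)$. If $x$ is inactive, let $x'=x+(\hat x-x)/H$.

Let $\Pi_jx$ be $x$ with the coordinate $h_{j,\hat a_j}$ set to zero. For a constant $\gamma\in(0,1/2]$ chosen below, define

$$x''=x+\frac1H\sum_{j<l}\chi(c_0/\omega^j)(\Pi_jx-x),\qquad
A(c,x)=\big(\tfrac12-\gamma\big)x+\gamma x'+\tfrac12x''.$$

This map does not depend on $z$. By Lemma 3, $x'$ is $O(QH^{1/t-1/s})$-Lipschitz in $c$. Since $\|\Pi_jx-x\|\le2\omega^j$, the point $x''$ is $O(1/H)$-Lipschitz in $c$. Thus $L_A=O(QH^{-\beta})$.

### 4) Pseudo-contraction

Let $c=C_z(x)$ and $r=\|x-z\|$. We show that $\|A(c,x)-z\|\le(1-\Omega(1/H))r$.

**Case 1: $\hat a_j=a_j$ for all $j<l$.** Then $c_0\le\omega^l/2$, so $x''=x$. Also $\|\hat x-z\|\le5\omega^l$, and $\hat x=z$ if $l=J$.

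If $x$ is inactive, it follows that $\|\hat x-z\|\le r/2$. Hence $\|x'-z\|\le(1-1/(2H))r$.

If $x$ is active, then $1/4\le r/\omega^l\le20$. Thus $c'=H^{-1/t}\omega^lF_{a_l}(x_l)$. By (7) and (9),

$$\|x'-z\|^p\le r^p-\Omega(\omega^{lp}/H)\le(1-\Omega(1/H))r^p.$$

The claim follows in both situations by convexity of the norm.

**Case 2: the first wrong label is at an index $j<l$.** Then $c_0/\omega^j\in[1/4,1/2]$, so $x''=x+(\Pi_jx-x)/H$. Moreover,

$$r\ge\tfrac34\omega^j,\qquad \|\hat x-z\|\le10\omega^j,\qquad \|\Pi_jx-z\|^p\le r^p-(\tfrac34\omega^j)^p.\tag{10}$$

In particular, $\|x''-z\|\le r$.

If $r>30\omega^j$, then $\|x-\hat x\|>20\omega^j$, so $x$ is inactive. Since $\|\hat x-z\|\le r/3$, we get $\|x'-z\|\le(1-1/(2H))r$, and the claim follows.

If $r\le30\omega^j$, then (10) gives $\|x''-z\|\le(1-\Omega(1/H))r$. We also have $\|x'-z\|\le(1+O(1/H))r$. This follows from (8) and (10) when $x$ is active, and from (10) alone otherwise. Neither hidden constant depends on $\gamma$, so the claim holds for a small enough constant $\gamma$.

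### 5) Passing to an $\ell_p$ norm

For general norms the proof is complete. With (6), the state space is isometric to a subspace of a finite $\ell_p$-sum of spaces $\ell_p^k$ and $\ell_2^k$.

By Dvoretzky's theorem [15], for every $k$ and $\delta>0$, the space $\ell_2^k$ embeds linearly in some $\ell_p^{k'}$ with distortion at most $1+\delta$. Hence there is a matrix $M$ with $\|x\|/(1+\delta)\le\|Mx\|_p\le\|x\|$. Taking $\delta$ to be a small multiple of $1/H$ preserves a), b) and c). ∎

## Appendix C: Proof of the Lower Bounds in Theorems 1 and 2

Apply Proposition 2 with $n=Nd-3$, and distribute the message coordinates among the workers.

For $\theta\in(0,1]$, replacing $A(c,x)$ by $x+\theta(A(c,x)-x)$ multiplies both $1-\sigma$ and the loop gain by $\theta$. Take $\theta$ to be a suitable constant multiple of $H/\kappa$. The resulting pairs satisfy Definition 1 with the prescribed $\kappa$ and $G$ whenever

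$$H\le\zeta\kappa,\qquad QH^{1-\beta}\le\zeta G\kappa,\tag{11}$$

where $\zeta\in(0,1)$ is a constant.

Put $x^0=0$ and multiply the norm by $D/5$, which changes neither $\kappa$ nor $G$. Let $J$ be the largest integer with $256^{1-J}>20\epsilon/D$. Then $J\ge1$ and $J=\Omega(\log(D/\epsilon))$. The fixed points lie within $D$ of $x^0$ and are more than $2\epsilon$ apart.

By Proposition 2-c), at least $Q^{n(HJ-1)}$ instances have identical public data. Choose one of these uniformly at random. For each value of the shared randomness, a protocol using at most $B$ bits has at most $2^B$ possible outputs. Each output is correct for at most one instance. This is the packing argument of [1], and it gives $2^B\ge\frac23Q^{n(HJ-1)}$. Therefore

$$B=\Omega\big(Nd\,H\log Q\,\log(D/\epsilon)\big).\tag{12}$$

The count is unchanged if every worker knows the instance.

**Theorem 1.** Here $\beta=1$. Take $H=\lfloor\zeta\kappa\rfloor$ and $Q=\lfloor\zeta G\kappa\rfloor$. Then (11) holds, and (12) is the required bound for large $\kappa_0$.

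**Theorem 2.** Let $H_*=\min\{\kappa,(G\kappa)^{1/(1-\beta)}\}$. Take

$$H=\lfloor(\zeta/2)^2H_*\rfloor,\qquad Q=\lfloor2\max\{1,G\kappa^\beta\}\rfloor.$$

We have $\max\{1,G\kappa^\beta\}H_*^{1-\beta}=G\kappa$ and $\beta<1/2$, so (11) holds. Since $H_*\ge\kappa_0$, we also have $H\ge2$ and $H=\Theta(H_*)$ for large $\kappa_0$. Now (12) gives the result. ∎

## Appendix D: Proof of the Upper Bound in Theorem 2

### 1) Geometry of the norm

Let $V(x)=\|x\|^t$. There are constants $\mu\in(0,1/2]$ and $L$, depending only on $p$, such that

$$\mu\|h\|^t\le V(x+h)-V(x)-\langle\nabla V(x),h\rangle\le L\big(\|x\|^{t-s}\|h\|^s+\|h\|^t\big).\tag{13}$$

These inequalities are standard, and it suffices to check them for $M=I$. For $p\ge2$, sum their scalar versions and apply Hölder's inequality.

For $p<2$, the left inequality follows from the $(p-1)$-strong convexity of $\frac12\|\cdot\|_p^2$ with respect to $\|\cdot\|_p$ [16]. The right inequality is immediate when $\|h\|\ge\|x\|$. When $\|h\|\le\|x\|=1$, sum the scalar bounds

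$$|x_i+h_i|^p\le|x_i|^p+p\,\mathrm{sign}(x_i)|x_i|^{p-1}h_i+O(|h_i|^p),$$

and use $(1+u)^{2/p}\le1+2u/p+u^2$ for $u\ge-1$.

Set $\nu=2^{-t-1}\mu$. Choose $\eta\le1/4$ so that $\eta^t+2L(4\eta)^s\le\nu/2$. We run the protocol for

$$T=\lceil(tH/\nu)\ln(6D/\epsilon)\rceil$$

iterations, so that $r_T\le\epsilon/6$. In both regimes, $H\ge1$ and $H=O(\min\{\kappa,(G\kappa)^{1/(1-\beta)}\})$. Under weak coupling, $\lambda G=\eta H^{-\beta}$. For the analysis, translate coordinates so that $x^\star=0$.

### 2) Solvability of (4)

Under weak coupling, let $\xi=\eta r_T/(\kappa(1+G))$. Take a locally finite continuous partition of unity $\{\pi_i\}$, with $\pi_i$ supported within distance $\xi$ of a point $x_{(i)}$. In (3) and (4), the master uses

$$\tilde A(c,x)=\sum_i\pi_i(x)A(c,x_{(i)}).$$

This map is continuous in $x$ and $L_A$-Lipschitz in $c$, so Lemma 1 applies to it. It satisfies $\|\tilde A(C(x),x)\|\le\sigma\|x\|+(1-\sigma)\eta r_T$. By convexity, for $k\le T$,

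$$V(\tilde A(C(x),x))\le V(x)-\big(V(x)-\eta^tr_k^t\big)/\kappa.\tag{14}$$

For fixed $q$, the quantity $\|\tilde A(q,y)\|-(\sigma+G)\|y\|$ is bounded above. Moreover, $\lambda(\sigma+G)<1+\lambda$. Thus the continuous map $y\mapsto(x^k+\lambda\tilde A(q,y))/(1+\lambda)$ sends a large ball into itself. Brouwer's theorem gives a solution of (4).

### 3) One iteration

Condition on the past, and write $x=x^k$ and $r=r_k$. Under strong coupling, let $v=(x+A(C(x),x))/2$. Under weak coupling, let $v=y^k$. Define

$$e=x^{k+1}-v,\qquad\rho=\|v-x\|,\qquad W=\big(r^t+V(v)+H\rho^t\big)^{1/t}.$$

We claim that in both regimes

$$\|e\|\le4\eta H^{-1/s}W,\tag{15}$$

$$V(v)+\langle\nabla V(v),\mathbb Ee\rangle\le V(x)-\mu\rho^t-\frac{V(v)}{2H}+\frac{\eta^tr^t}H.\tag{16}$$

*Strong coupling.* Lemma 1 gives $\mathbb Ee=0$ and $\|e\|\le2\eta H^{-1/s}r$. Apply the left side of (13) at $v$ with $h=\pm(x-v)$, and add the results:

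$$2V(v)+2\mu\rho^t\le V(x)+V(A(C(x),x))\le(2-1/H)V(x).$$

In particular $V(v)\le V(x)$, and (16) follows.

*Weak coupling.* Let $q$ be the estimate of $C(x)$ used in (4). Then $e=\lambda(\hat A-\tilde A(q,v))$, so

$$\|e\|\le\lambda L_A\big(\tfrac52\Delta_k+L_C\rho\big)=\tfrac52\eta H^{-1/s}r+\eta H^{-\beta}\rho.$$

Since $r\le W$ and $\rho\le H^{-1/t}W$, this proves (15).

Next, $\mathbb Ee=(x-v)+\lambda(\tilde A(C(v),v)-v)$. By (13),

$$V(v)+\langle\nabla V(v),x-v\rangle\le V(x)-\mu\rho^t.$$

By convexity, (14) and $\lambda/\kappa=1/H$,

$$\lambda\langle\nabla V(v),\tilde A(C(v),v)-v\rangle\le-\big(V(v)-\eta^tr^t\big)/H.$$

Adding these two inequalities proves (16).

Now apply the right side of (13) at $v$ with $h=e$. By (15), the remainder is at most $2L(4\eta)^sW^t/H$. Together with (16) and the choice of $\eta$, this gives

$$\mathbb EV(x^{k+1})\le V(x)-\frac\mu H(W^t-r^t)+\frac\nu{2H}W^t.$$

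The triangle inequality gives $V(x)\le2^{t-1}(W^t-r^t)$. Hence $\mu(W^t-r^t)\ge2\nu V(x)+\nu(W^t-r^t)$, and so

$$\mathbb EV(x^{k+1})\le\Big(1-\frac{2\nu}H\Big)V(x)+\frac\nu Hr^t-\frac\nu{2H}W^t.\tag{17}$$

### 4) Accuracy and number of bits

Let $W_k$ be the value of $W$ at iteration $k$. Take full expectations and put $\phi_k=\mathbb EV(x^k)/r_k^t$. Then (17) reads

$$\Big(1-\frac\nu H\Big)\phi_{k+1}\le\Big(1-\frac{2\nu}H\Big)\phi_k+\frac\nu H-\frac\nu{2H}\,\mathbb E(W_k/r_k)^t.$$

Since $\phi_0\le1$, induction gives $\phi_k\le1$. By Markov's inequality, $\Pr(\|x^T\|>\epsilon)\le1/6$. Summing the same recursion gives

$$\sum_{k<T}\mathbb E(W_k/r_k)^t\le2H/\nu+2T\le4T.\tag{18}$$

By (15), both $\|y^k-x^k\|$ and $\|x^{k+1}-y^k\|$ are at most $2H^{-1/t}W_k$. Also $\Delta_k\le2\Delta_{k+1}$, and

$$\frac{L_CH^{-1/t}W_k}{\Delta_k}=\frac{\lambda GH^\beta}\eta\cdot\frac{W_k}{r_k}\le\max\Big\{1,\frac{G\kappa^\beta}\eta\Big\}\frac{W_k}{r_k}.$$

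By (2), the transmissions of $C(y^k)$ and $C(x^{k+1})$ therefore cost

$$O\Big(Nd\big(\log(2+G\kappa^\beta)+\log(W_k/r_k)\big)\Big)\ \text{bits}.$$

By (18) and Lemma 1, the expected total cost is $O(NdT\log(2+G\kappa^\beta))$. Stop the protocol if it reaches six times this bound, which happens with probability at most $1/6$. The truncated protocol succeeds with probability at least $2/3$ and has the cost stated in Theorem 2. ∎
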